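# Convex Federated Learning with Scaled and Noisy Uploads: Limits of Server-Side Defenses and a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma et al. studied federated learning (FL) in which unreliable clients scale down their uploaded models and add noise. They bounded the loss of plain averaging and proposed a learned detector. We ask how well any server that sees only the uploads can do. We consider smooth convex losses with bounded models and gradient divergence, and clients that take τ exact gradient steps of a fixed size per round. An unknown fixed set, containing at most a fraction p < 1 of the clients, applies unknown scaling factors in [α, 1] and adds Gaussian noise. For α ≥ 0 and at least four rounds, we determine the minimax excess loss after T iterations, up to absolute constants and an additive O(1/T) optimization term. One term of the answer is present exactly when the model dimension is at least 1/p. With enough local steps, it keeps the loss bounded away from zero for arbitrarily small positive gradient divergence. The matching defense needs only one reliable client. For α ≥ 0, we also find the optimal τ as T → ∞, and the limiting loss when clients fail at random with individual probabilities.

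## I. Introduction

Federated learning (FL) trains a shared model on data that remain on the participating devices [2]. Each client takes several gradient steps on its own loss and sends the resulting model to a server. The server cannot inspect this computation, so it must judge from the uploads whether a client has behaved properly.

The work in [1] describes a misbehaving client by two parameters: a factor that multiplies its model, and the level of an additive Gaussian noise. It gives a convergence bound for plain averaging and uses it to argue that, under a fixed iteration budget, an intermediate number of local steps is best. It also proposes DeepSA, a neural detector that examines recent uploads and discards suspicious ones. An upper bound for one aggregation rule cannot tell us whether this trade-off survives a better defense. Nor can it tell us how much a better detector could gain.

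The lower bounds in the literature address different questions. The works in [4], [5] give tight error floors for Byzantine clients that may send arbitrary gradients. These floors involve neither the strength of a scaling attack nor the number of local steps. The works in [7]–[11] treat local steps with reliable clients. The work in [12] analyzes noisy communication and leaves algorithm-independent lower bounds as future work.

In this paper we bound the loss of every server that sees only the uploads. We assume smooth convex losses, bounded models, bounded gradient divergence, and exact local gradient descent with a fixed step size. Our contributions are as follows.

- For a fixed unknown set of unreliable clients, we prove a lower bound that is explicit in all parameters. It applies in particular to DeepSA with any fixed pre-trained detector.
- For nonnegative scaling factors and at least four rounds, we give a defense that attains this bound, up to a constant factor and the O(1/T) error of centralized gradient descent. It needs only one reliable client. With a reliable majority, the result extends to negative factors in every dimension but one.
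- For nonnegative factors, we show that the minimax loss can jump by an unbounded factor when the dimension reaches 1/p, where p is the unreliable fraction. This jump does not occur with a single local step.
- For nonnegative factors and T → ∞, we find the optimal number of local steps. We also determine the loss under client-specific failure probabilities, a model whose analysis [1] leaves to future work.

Section II fixes the notation, and Section III describes the clients and the server. Section IV states the bounds and their consequences. Section V presents the defense, Section VI reviews related work, and Section VII concludes. The longer proofs are in the appendices.

**Table I. Main notation**

| Notation | Description |
|---|---|
| $M$, $d$ | Number of clients, model dimension |
| $m$, $p=m/M$ | Maximum number and fraction of unreliable clients |
| $\eta$, $\tau$, $h=\eta\tau$ | Step size, local steps per round, their product |
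| $K$, $T=K\tau$ | Number of rounds, total number of iterations |
| $\alpha$, $a=1-\alpha$ | Smallest scaling factor, scaling strength |
| $\sigma$ | Largest noise level per coordinate |
| $\beta$, $\delta$, $\Theta$ | Smoothness, gradient divergence, model radius |

## II. Preliminaries for Federated Learning

Client $i\in\mathcal M=\{1,\dots,M\}$ holds a loss $F_i:\mathbb R^d\to\mathbb R$. As in [1], the objective is the average over all clients,
$$F=\frac1M\sum_{i}F_i,\qquad F^*=\min F .$$
Write $G_i(w)=w-\eta\nabla F_i(w)$. On receiving a model $w$, client $i$ computes its *local model* $G_i^\tau(w)$, the $\tau$-th iterate of $G_i$.

Norms are Euclidean, $\mathcal B=\{w:\|w\|\le\Theta\}$, and $\Pi_Q$ is the projection onto a closed convex set $Q$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We measure heterogeneity following [3], with a common bound for all clients.

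**Definition 1.** The losses have *gradient divergence at most $\delta$* if $\|\nabla F_i(w)-\nabla F(w)\|\le\delta$ for all $i\in\mathcal M$ and $w\in\mathcal B$.

## III. System Models

### A. Adversary Model

Fix $1\le m\le M-1$, $\alpha\in[-1,1]$ and $\sigma\ge0$. A set $\mathcal U$ of at most $m$ clients is unreliable. In every round, client $i$ answers $w$ with
$$\alpha_i\,G_i^\tau(w)+n_i,\qquad n_i\sim N(0,\sigma_i^2I_d). \tag{1}$$
The noise is independent across clients and rounds. Reliable clients have $(\alpha_i,\sigma_i)=(1,0)$. Unreliable clients have fixed values $\alpha_i\in[\alpha,1]$ and $\sigma_i\in[0,\sigma]$.

This is the variant described in [1, Section VI-A], in which the same clients misbehave throughout training, except that we let the factor and noise level vary between clients. Proposition 3 treats clients that misbehave at random.

### B. Server Model

A *server* is any randomized rule that chooses $K$ broadcasts adaptively, observes all uploads, and returns a model $w_{\rm out}\in\mathbb R^d$. It knows the parameters in Table I and has unlimited memory and computation. It does not know the losses, the set $\mathcal U$, or the values $\alpha_i,\sigma_i$.

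This definition covers averaging, server momentum, Krum [13], and DeepSA with a fixed detector of any observation depth. It excludes methods that use trusted data from the task or change the clients' update rule, such as SCAFFOLD [14].

## IV. Convergence Analysis

**Assumption 1.** For every $i\in\mathcal M$:

1. $F_i$ is convex and $\beta$-smooth, and $0<\eta\le1/\beta$;
2. $G_i(\mathcal B)\subseteq\mathcal B$;
3. the gradient divergence is at most $\delta$, where $0<\delta\le\beta\Theta$.

Condition 2 formalizes the requirement in [1] that models have norm at most $\Theta$. By Brouwer's theorem, $F$ and each $F_i$ then have a minimizer in $\mathcal B$. Hence all losses are $2\beta\Theta$-Lipschitz on $\mathcal B$, and the divergence could not exceed $4\beta\Theta$ in any case.

A *system* consists of losses satisfying Assumption 1 and uploads of the form (1). Define
$$\mathcal E_T(\tau)=\inf_{\text{servers}}\ \sup_{\text{systems}}\ \big(\mathbb E\,F(w_{\rm out})-F^*\big).$$

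### A. Minimax Bounds

Put $b=p\min\{a\Theta,h\delta\}$ and $s=\sigma\sqrt{dp/M}$. Let $\chi=1$ if $dp\ge1$, and $\chi=0$ otherwise. Define
$$\Phi=\min\{\beta\eta^2(\tau-1)^2\delta^2,\ \eta(\tau-1)\delta^2,\ \delta\Theta\},$$
$$\Psi=\min\Big\{p\delta\Theta,\ \frac{pa\Theta^2}{h}+\frac{s\Theta}{h\sqrt K}\Big\}.$$

**Theorem 1.** For all the parameters above, all $d,\tau\ge1$ and all $K\ge1$,
$$\mathcal E_T(\tau)\gtrsim\Phi+\Psi+\chi\beta b^2 .$$

*Proof:* See Appendix A. ∎

**Theorem 2.** Let $K\ge4$. Suppose that $\alpha\ge0$, or else that $p<1/2$ and $d\ne\lceil1/p\rceil-1$. Then Algorithm 1 achieves
$$\mathcal E_T(\tau)\lesssim\Phi+\Psi+\chi\beta b^2+\frac{\Theta^2}{\eta T}.$$

*Proof:* See Appendix B. ∎

We do not prove a matching lower bound for the last term, which is the usual bound for $T$ steps of centralized gradient descent.

The term $\Phi$ is client drift and involves no unreliable client. The other two terms are the cost of unreliability:

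- The term $\Psi$ reflects uncertainty about the unreliable clients' gradients. A scaled upload can coincide with an honest upload for a regularized loss, and noise averages out only gradually.
- The term $\beta b^2$ reflects uncertainty about where the loss becomes steep. The true local models may lie in a narrow valley whose position the uploads do not determine.

### B. Discussions on the Bounds

At fixed $p$, the number of clients enters only through the noise part of $\Psi$, which equals $\frac{\sigma\Theta}{\eta}\sqrt{dp/(M\tau T)}$. More clients therefore reduce the cost of noise but not the cost of scaling. At fixed $T$, the term $\Psi$ is nonincreasing in $\tau$, while $\Phi$ and $\beta b^2$ are nondecreasing.

**Proposition 1.** Let $0\le\alpha<1$ and $K\ge4$. If $\eta\tau\delta\ge\Theta$, then
$$\mathcal E_T(\tau)\lesssim\delta\Theta\quad\text{when }d<1/p,\qquad \mathcal E_T(\tau)\gtrsim\beta p^2a^2\Theta^2\quad\text{when }d\ge1/p .$$
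In contrast, $\mathcal E_T(1)\lesssim p\delta\Theta+\Theta^2/(\eta T)$ in every dimension.

*Proof:* If $h\delta\ge\Theta$, then $b=pa\Theta$, and each of $\Phi$, $\Psi$ and $\Theta^2/(\eta T)$ is at most $\delta\Theta$. If $\tau=1$, then $\Phi=0$ and $\beta b^2\le\Theta b/\eta\le p\delta\Theta$. Apply the two theorems. ∎

The lower bound in Proposition 1 does not depend on $\delta$. When the clients are nearly homogeneous and train for long, one extra dimension can thus raise the minimax loss by an arbitrarily large factor.

Since $\mathcal E_T(\tau)$ is nonincreasing in $K$, it has a limit $\mathcal E_\infty(\tau)$. For $\alpha\ge0$, the two theorems give
$$\mathcal E_\infty(\tau)\asymp\Phi+\frac{\Theta b}{h}+\chi\beta b^2. \tag{2}$$

**Proposition 2.** Let $0\le\alpha<1$ and $q=pa$. Then
$$\inf_\tau\mathcal E_\infty(\tau)\asymp\min\Big\{p\delta\Theta,\ \frac{q\Theta^2}{\eta},\ (\beta q^2\delta^2\Theta^4)^{1/3},\ \sqrt q\,\delta\Theta+\chi\beta q^2\Theta^2\Big\}.$$
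This order is attained by one of
$$\tau=1,\qquad \tau=\Big\lceil\frac1\eta\Big(\frac{q\Theta^2}{\beta\delta^2}\Big)^{1/3}\Big\rceil,\qquad \tau=\Big\lceil\frac{\sqrt q\,\Theta}{\eta\delta}\Big\rceil .$$
If $a\ge\sqrt p$, it is attained by $\tau=1$.

*Proof:* See Appendix C. ∎

Against mild scaling, an intermediate $\tau$ can therefore be necessary even for the best server. Against strong scaling, local steps improve its limiting loss by at most a constant factor.

**Proposition 3.** Let $\alpha\ge0$. Suppose instead that every client has fixed values $\alpha_i\in[\alpha,1]$ and $\sigma_i\in[0,\sigma]$. Independently in each round, it uploads (1) with probability $p_i$, and its local model otherwise.

1. If the $p_i$ are unknown and have average at most $p=m/M$, the limiting minimax loss has the order (2).
2. If all $p_i$ equal $p$, the limiting minimax loss has order $\Phi$.

*Proof:* See Appendix D. ∎

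The analysis in [1] uses a common failure probability and regards persistent misbehavior as a special case. For the best server the two situations differ: only with a common probability do the scaling terms disappear.

## V. Defensive Mechanism Design

The defense has three ingredients.

**Finding the noisy clients.** The server broadcasts the same model twice. Let $\mathcal J$ be the set of clients whose two answers agree. Almost surely, $\mathcal J=\{i:\sigma_i=0\}$.

**Clipping.** In each round the server chooses a *pivot* among the uploads from $\mathcal J$. If $\alpha\ge0$, it takes one of largest norm. If $\alpha<0$, it takes one that is within $2h\delta$ of more than half of these uploads. For $\mathcal I\in\{\mathcal M,\mathcal J\}$, let $\mathrm{Mean}(\mathcal I)$ be the average of the uploads from $\mathcal I$. Let $\mathrm{Clip}(\mathcal I)$ be their average after each is projected onto
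$$\{w\in\mathcal B:\|w-\text{pivot}\|\le4h\delta\}.$$

**Returning a point of the true convex hull.** When $\chi=0$, Lemma 4 in Appendix B computes a convex combination of the true local models from the corrupted uploads. This removes the term $\beta b^2$. We make no claim that this step is computationally efficient.

Put $K'=K-3$, $\varepsilon_1=pa\Theta+s/\sqrt{K'}$ and $\varepsilon_2=8ph\delta$.

**Algorithm 1: Aggregation at the server**

1. Broadcast $0$ twice and determine $\mathcal J$.
2. If $\varepsilon_1\le\varepsilon_2$, select $\mathrm{Mean}(\mathcal M)$ and set $\gamma=\min\{1,\Theta/(s\sqrt{K'})\}$, with $\gamma=1$ if $s=0$. Otherwise select $\mathrm{Clip}(\mathcal M)$ and set $\gamma=1$.
3. Set $w_1=0$. For $k=1,\dots,K'$, broadcast $w_k$, compute the selected aggregate $y_k$, and set $w_{k+1}=\Pi_{\mathcal B}\big((1-\gamma)w_k+\gamma y_k\big)$.
4. Set $\hat w=\Pi_{\mathcal B}\big(\frac1{K'}\sum_ky_k\big)$. If $\beta h\le2$, return $\hat w$.
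5. Broadcast $\hat w$. If $\chi=0$, return the point that Lemma 4 computes from the uploads of $\mathcal J$. If $\chi=1$, return $\mathrm{Mean}(\mathcal J)$ when $a\Theta\le8h\delta$, and $\mathrm{Clip}(\mathcal J)$ otherwise.

The algorithm compares a client's uploads across rounds only in line 1. Under the conditions of Theorem 2, any further use of history improves the worst-case loss by at most a constant factor, apart from the term $\Theta^2/(\eta T)$.

## VI. Related Works

### A. Adversarial Models and Lower Bounds

The closest lower bounds are those of [4], [5], which construct systems that a server cannot tell apart. We use the same principle with a much weaker adversary, and with local models in place of gradients. That an attack on updates can imitate a change of data is the theme of [20]. Our construction for $\Psi$ uses the familiar equivalence between shrinking weights and ridge regularization. For noise, it uses a standard hypercube argument, as in [19].

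For reliable clients, the works in [7]–[10], [14] prove lower bounds for federated averaging. The algorithm-independent bounds in [7], [9] vanish as the number of rounds grows. The work in [11] finds the exact fixed-point bias of a class of spectral update rules. Our constructions for $\Phi$ and $\beta b^2$ rely on the classical fact that a monotone map has many iterative roots [18].

### B. Defensive Mechanisms

The work in [6] gives upper bounds for robust aggregation with local steps, under step sizes for which $\beta h$ is small. In that range $\beta b^2$ is dominated by $\Psi$, so the dimension threshold is not visible.

Our clipping step is a variant of centered clipping [15]. The use of Helly's theorem to find a point in the hull of honest vectors when $M>(d+1)m$ comes from Byzantine vector consensus [16], [17]. For nonnegative scaling we show that $M>dm$ suffices. Lemma 2 adapts the consensus-error analysis of [7], and its second case corresponds to a recent bound in [10].

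## VII. Conclusion

We have bounded the loss of every upload-only server in smooth convex FL with scaled and noisy uploads. For nonnegative scaling factors and at least four rounds, the bound is tight up to constants and an O(1/T) term, and it changes form at dimension 1/p. We have not determined the optimal O(1/T) term. For negative factors, the dimension $\lceil1/p\rceil-1$ and the range $p\ge1/2$ remain unresolved. Stochastic gradients and losses with Lipschitz Hessians would need a separate analysis, since two of our constructions use exact gradients and discontinuous curvature.

## Appendix A: Proof of Theorem 1

The class of systems grows as $\alpha$ decreases, and replacing a negative $\alpha$ by $0$ changes the claimed bound by a factor of at most 4. So assume $a\le1$. Since
$$\Psi\le\frac{\Theta b}{h}+\min\Big\{p\delta\Theta,\frac{s\Theta}{h\sqrt K}\Big\},$$
it suffices to treat these two summands, $\Phi$ and $\chi\beta b^2$ separately. In each case we may assume that the term is positive.

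### A. Tools

**(I)** Suppose that $\nabla F_i(w)=\mu(w-P(w))$ on $\mathcal B$, where $0\le\mu\le\beta$ and $P(\mathcal B)\subseteq\mathcal B$. Then $G_i(w)=(1-\eta\mu)w+\eta\mu P(w)\in\mathcal B$ for $w\in\mathcal B$.

**(II)** Suppose that finitely many systems with coercive objectives $F^{(j)}$ produce identical uploads for every broadcast. Then
$$\mathcal E_T(\tau)\ge\inf_w\max_j\big(F^{(j)}(w)-\min F^{(j)}\big).$$
Indeed, the output has the same law in all these systems. If it is integrable, apply Jensen's inequality. Otherwise the expected loss is infinite, because a coercive convex function grows at least linearly.

**(III)** A $\mu$-smooth function $f$ satisfies $f(w)-\inf f\ge\|\nabla f(w)\|^2/(2\mu)$.

**Lemma 1.** Let $0<\eta\mu<1$ and $\ell>0$. Let $\lambda_0,\dots,\lambda_{\tau-1}\in[1-\eta\mu,1]$ have product $\kappa<1$, and put $Z=\sum_{t=0}^{\tau-1}\prod_{j<t}\lambda_j$. There is a convex $\mu$-smooth $f$ on $[0,\infty)$, with $f(0)=f'(0)=0$, such that $g(x)=x-\eta f'(x)$ preserves $[0,\infty)$ and
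$$g^\tau(x)=\kappa x\quad(x\ge0),\qquad f'(\ell)=\frac{\ell(1-\kappa)}{\eta Z}.$$

*Proof:* Extend $\lambda_t$ periodically to $t\in\mathbb Z$. Define
$$\Delta_0=\ell(1-\kappa)/Z,\qquad\Delta_{t+1}=\lambda_t\Delta_t,\qquad x_t=\sum_{j\ge t}\Delta_j\qquad(t\in\mathbb Z).$$
Then $x_0=\ell$ and $x_{t+\tau}=\kappa x_t$, so the intervals $[x_{t+1},x_t]$ cover $(0,\infty)$. Let $g$ be affine on each of them, with $g(x_t)=x_{t+1}$ and $g(0)=0$.

The slope of $g$ on $[x_{t+1},x_t]$ is $\lambda_t$. Hence $f'=(x-g)/\eta$ is continuous, has slopes in $[0,\mu]$, and equals $\Delta_0/\eta$ at $\ell$. Since $g$ maps each interval affinely onto the next, $g^\tau$ is affine on each interval. It agrees with $\kappa x$ at the endpoints, and hence everywhere. ∎

Two such functions with the same $\kappa$ can be joined at $0$, one on each half-line. The result is convex and $\mu$-smooth on $\mathbb R$, and its $\tau$-step map is $x\mapsto\kappa x$.

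Likewise, $w\mapsto f(\|w\|)$ has the $\tau$-step map $w\mapsto\kappa w$. It is convex and $\mu$-smooth, because $f(x)$ and $\mu x^2/2-f(x)$ are both convex and nondecreasing on $[0,\infty)$.

### B. The Scaling Term

Put $\mu=\frac12\min\{a/h,\delta/\Theta\}$, $\nu=p\mu$, $\lambda=1-\eta\nu$, $\theta=1-\eta\mu$ and $c=\Theta e_1$. Then $\lambda,\theta\ge1/2$ and $\theta^\tau\ge1-h\mu\ge\alpha$.

In the first system, all clients have the loss $\frac\nu2\|w-c\|^2$, and $m$ of them scale by $\theta^\tau$. In the second, all clients are reliable, and the same $m$ clients instead have the gradient
$$(\nu+\lambda\mu)w-\nu\zeta c,\qquad\zeta=\frac{\theta^\tau\sum_{t<\tau}\lambda^t}{\sum_{t<\tau}(\lambda\theta)^t}\in(0,1].$$
Since $1-\eta(\nu+\lambda\mu)=\lambda\theta$, these clients upload
$$\theta^\tau\Big(\lambda^\tau w+\eta\nu\sum_{t<\tau}\lambda^tc\Big)$$
in both systems.

All curvatures are at most $2\mu\le\beta$, and all minimizers lie in $\mathcal B$, so (I) applies. Any two client gradients differ on $\mathcal B$ by at most $(\mu+\nu)\Theta\le\delta$.

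Both objectives are $\nu$-strongly convex. Their minimizers are $c$ and $\frac{1-p+p\zeta}{1+\lambda}c$, which are at least $\Theta/3$ apart. By (II),
$$\mathcal E_T(\tau)\ge\frac\nu2\Big(\frac\Theta6\Big)^2=\frac{\Theta b}{144h}. \tag{3}$$

### C. The Noise Term

Put
$$\nu=\min\Big\{\frac{\delta}{2\Theta},\frac{\sigma\sqrt d}{h\Theta\sqrt{mK}}\Big\},\qquad\lambda=1-\eta\nu,$$
and draw $c$ uniformly from $\{\pm\Theta/\sqrt d\}^d$. Give $m$ clients the loss $\frac\nu2\|w-c\|^2$, with $\alpha_i=1$ and $\sigma_i=\sigma$. The others are reliable and have zero loss. Assumption 1 holds by (I) and $2\nu\Theta\le\delta$.

After subtracting the known vector $\lambda^\tau w$ from each noisy upload, the server has $mK$ independent samples of $N((1-\lambda^\tau)c,\sigma^2I)$, whatever it broadcasts. In each coordinate, the sample mean has signal-to-noise ratio at most
$$\frac{\nu h\Theta\sqrt{mK}}{\sigma\sqrt d}\le1 .$$
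The coordinates are independent, so any estimate of the sign of $c_k$ errs with probability at least $\Pr(N(0,1)>1)>1/7$. Hence $\mathbb E\|w_{\rm out}-c\|^2\ge\Theta^2/7$, and
$$\mathcal E_T(\tau)\ge\frac{p\nu\Theta^2}{14}\ge\frac1{28}\min\Big\{p\delta\Theta,\frac{s\Theta}{h\sqrt K}\Big\}.$$

### D. The Drift Term

Let $\tau\ge2$, and let $\mu$ be the point of $[\delta/(2\Theta),\beta/2]$ nearest to $1/h$. Put
$$\ell=\frac{\delta}{2\mu}\le\Theta,\quad L=\lfloor\tau/2\rfloor,\quad\lambda=1-\eta\mu,\quad\kappa=\lambda^{\tau-L},\quad A=\sum_{t<\tau-L}\lambda^t .$$
Apply Lemma 1 with $L$ slopes equal to $1$ followed by $\tau-L$ slopes equal to $\lambda$, and call the result $f_1$. The opposite order gives $f_2$. The two values of $Z$ are $L+A$ and $A+L\kappa$, and $1-\kappa=\eta\mu A$. Therefore
$$f_2'(\ell)-f_1'(\ell)=\mu\ell(1-\kappa)\frac{L}{L+A}\cdot\frac{A}{A+L\kappa}\ge\frac{\delta}{36}\min\{1,\mu h\}.$$
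Here we used $L+A\le\tau\le3L$, $A\ge L\kappa$, and $1-\kappa\ge1-e^{-\mu h/2}\ge\frac13\min\{1,\mu h\}$.

Let $f(x)=f_1(x)$ for $x\ge0$ and $f(x)=f_2(-x)$ for $x\le0$. Assign $c_i=\ell$ to $\lfloor M/2\rfloor$ clients, $c_i=-\ell$ to as many others, and $c_i=0$ to any remaining client. Write $w=(w_1,w_\perp)$, and consider two reliable systems:
$$F_i^{\pm}(w)=f\big(\pm(w_1-c_i)\big)+\tfrac\beta2\|w_\perp\|^2 .$$
Their uploads coincide, and their divergence is at most $2\mu\ell=\delta$. Also $\nabla F_i^\pm(w)=\beta(w-te_1)$ for some $t$ between $w_1$ and $c_i$, so (I) applies.

At $w_1=0$, the two objectives have first partial derivatives $-\Gamma$ and $+\Gamma$, where $\Gamma\ge\delta\min\{1,\mu h\}/108$. By convexity and (III) in the first coordinate, every $w$ has excess loss at least $\Gamma^2/(2\mu)$ in one of the systems.

Finally, $\delta^2\min\{1,\mu h\}^2/\mu$ equals $\beta h^2\delta^2/2$, $h\delta^2$ or $2\delta\Theta$, according to the position of $1/h$. So (II) gives $\mathcal E_T(\tau)\gtrsim\Phi$.

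### E. The Dimension-Dependent Term

Assume $dp\ge1$ and put $N=\lceil1/p\rceil$. Then $2\le N\le d$ and $N\le2/p$. Set
$$r=\frac{\min\{a\Theta,h\delta\}}{120},\qquad R=\frac\Theta2,\qquad\omega=\frac rR\le\frac a{60},\qquad\ell_0=\frac{r}{12N}\ge\frac{b}{2880}.$$
If $\beta h\ell_0<64\Theta$, then $\beta b^2\lesssim\Theta b/h$, and (3) suffices. Assume therefore that
$$\beta h\ell_0\ge64\Theta. \tag{4}$$
In particular, $\tau\ge\beta h\ge64$.

Split the clients into $N$ nonempty groups of size at most $m$. We construct $N+1$ systems with identical uploads. System $0$ has no unreliable client, and in system $j\ge1$ only group $j$ is unreliable.

*Step 1: minimizers.* Write $\mathbb R^d=\mathbb R^N\times\mathbb R^{d-N}$. In the first factor, put
$$e_0=\mathbf 1/\sqrt N,\qquad u_i=e_i-\mathbf 1/N,\qquad y_i=Re_0+ru_i\qquad(1\le i\le N).$$
Group $i$ will have the minimizer $y_i$ when it is reliable, and $y_i/(1-\omega)$ when it is unreliable. These two points are at most $2r$ apart.

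Put $v_0=e_0$ and $v_j=(1-\omega/N)e_0-u_j$ for $j\ge1$. Let $H_j=\{w\in\mathbb R^d:\langle v_j,w\rangle=R\}$. For $j\ge1$, direct computation gives
$$\langle v_j,y_i\rangle=R\quad(i\ne j),\qquad\langle v_j,y_j\rangle=(1-\omega)R .$$
Thus $H_j$ contains all the client minimizers of system $j$. The same holds for $j=0$.

Every $w$ is at distance at least $4\ell_0=r/(3N)$ from some $H_j$. To see this, suppose that it is closer than that to $H_0$. Since $\sum_ju_j=0$,
$$\frac1N\sum_{j=1}^N\langle v_j,w\rangle=\Big(1-\frac\omega N\Big)\langle e_0,w\rangle\le R-\frac{2r}{3N}.$$
Some $j\ge1$ therefore has $\langle v_j,w\rangle\le R-2r/(3N)$. As $\|v_j\|\le\sqrt2$, the claim follows.

*Step 2: a small box around the minimizers.* Fix a system $j$. The Hartley vectors
$$\varphi_k=N^{-1/2}\big(\cos(2\pi ki/N)+\sin(2\pi ki/N)\big)_{i=1}^N,\qquad1\le k\le N,$$
form an orthonormal basis of $\mathbb R^N$ with entries of size at most $\sqrt{2/N}$. Choose $z$, a unit vector or zero, so that $I-2zz^\top$ maps $\varphi_1$ to $v_j/\|v_j\|$. Put $q_k=(I-2zz^\top)\varphi_k$. Then
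$$|\langle q_k,e_i\rangle|\le\sqrt{2/N}+2|\langle\varphi_k,z\rangle| .$$
The right side does not depend on $i$, and its Euclidean norm over $k$ is at most $\sqrt2+2$. Since $y_i-y_{i'}=r(e_i-e_{i'})$, the bounding box of $y_1,\dots,y_N$ in the frame $(q_k)$ has diameter at most $2(\sqrt2+2)r<7r$. Moving one point by at most $2r$ increases this diameter by at most $2r$.

Take the bounding box of the minimizers of system $j$ in this frame, and move every face outward by $\ell_0$. Let $Q$ be its product with the ball of radius $\ell_0$ centered at $0$ in $\mathbb R^{d-N}$. Then
$$\operatorname{diam}Q\le9r+2\ell_0(\sqrt N+1)\le10r .$$

*Step 3: losses that are steep outside the box.* Put $\mu=\beta/2$, $\lambda=1-\eta\mu$, $L=\lfloor\tau/2\rfloor$, $\kappa=\lambda^{\tau-L}$, and
$$\alpha_0=\frac{1-\omega}{1-\omega\kappa}\in[1-\omega,1]\subseteq[\alpha,1].$$
By (4), $\kappa\le\lambda^L\le e^{-\beta h/6}\le1/2\le\alpha_0$.

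Let $\theta=\alpha_0^{1/L}$ for a reliable client and $\theta=1$ for an unreliable one, so that $\theta\in[\lambda,1]$. For $\ell\ge\ell_0$, let $f_{\theta,\ell}$ be given by Lemma 1 with $L$ slopes $\theta$ followed by $\tau-L$ slopes $\lambda$.

Here $\tau/6\le Z\le\tau$, and the product of the slopes is at most $1/2$. In the notation of the proof of Lemma 1, this gives $\ell/(2\tau)\le\Delta_0\le6\ell/\tau$. The derivative $f_{\theta,\ell}'$ has slope $\mu$ on $[x_0,x_{L-\tau}]$. By (4), this interval has length
$$\Delta_0\sum_{t=1}^{\tau-L}\lambda^{-t}\ge\frac{\ell}{2\tau}\sum_{t=1}^{\tau-L}t\eta\mu\ge\frac{\ell\beta h}{32}\ge2\Theta .$$
Consequently,
$$0\le f_{\theta,\ell}'(x)-\mu\max\{x-\ell,0\}\le\frac{6\ell}{h}\qquad(0\le x\le2\Theta). \tag{5}$$

A client with minimizer $c$ receives the sum of the following functions.

- For each $k\le N$, a function of $\langle q_k,w-c\rangle$. On each half-line it is $f_{\theta,\ell}$ of the absolute value, where $\ell$ is the distance from $c$ to the corresponding face of the box.
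- The function $f_{\theta,\ell_0}(\|w_\perp\|)$, where $w_\perp$ is the component of $w$ in $\mathbb R^{d-N}$.

This loss is convex, coercive and $\mu$-smooth. By (5), on $\mathcal B$ its gradient differs from $\mu(w-\Pi_Qw)$ by at most $6\operatorname{diam}(Q)/h\le60r/h$. The divergence is therefore at most $120r/h\le\delta$.

Since $Q$ contains some $y_i$, all its points have norm at most $R+11r$. Hence (I) applies with
$$\|P(w)\|\le R+11r+\frac{60r}{\mu h}\le R+13r\le\Theta .$$
Each of the $N+1$ systems thus satisfies Assumption 1.

*Step 4: conclusion.* When group $i$ is reliable, its uploads are
$$\alpha_0\kappa w+(1-\alpha_0\kappa)y_i .$$
This expression does not depend on the frame or on $Q$. When group $i$ is unreliable, let it scale by $\alpha_0$ and add no noise. Its uploads are then
$$\alpha_0\Big(\kappa w+\frac{1-\kappa}{1-\omega}y_i\Big).$$
The two expressions are equal by the choice of $\alpha_0$. So all $N+1$ systems have the same uploads.

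Given any $w$, choose $j$ by Step 1. In system $j$, all minimizers lie in $H_j$, so every client uses $\ell=\ell_0$ on both sides of the coordinate $q_1$. By (5) and monotonicity, the clients' derivatives along $q_1$ at $w$ have a common sign and size at least $3\mu\ell_0$. By (III), the excess loss of $w$ is at least $9\mu\ell_0^2/2$. Now (II) gives $\mathcal E_T(\tau)\gtrsim\beta b^2$. ∎

## Appendix B: Proof of Theorem 2

We use the following standard facts about convex $\beta$-smooth functions with $\eta\le1/\beta$ (see, e.g., [21]). The map $G_i$ is nonexpansive and does not increase $F_i$, and
$$F_i(G_iw)-F_i(u)\le\frac{\|w-u\|^2-\|G_iw-u\|^2}{2\eta}.$$
Summing over $\tau$ steps gives
$$F_i(G_i^\tau w)-F_i(u)\le\frac{\|w-u\|^2-\|G_i^\tau w-u\|^2}{2h}. \tag{6}$$
Smoothness and (III) give
$$F(y)-F^*\le2(F(x)-F^*)+\beta\|y-x\|^2. \tag{7}$$
The map $G=I-\eta\nabla F$ preserves $\mathcal B$. Nonexpansiveness and induction on $t$ give
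$$\|G_i^tw-G^tw\|\le\eta t\delta\qquad(w\in\mathcal B). \tag{8}$$
Write $S=\frac1M\sum_iG_i^\tau$.

**Lemma 2.** For $w\in\mathcal B$ and every $u$,
$$F(Sw)-F(u)\le\frac{\|w-u\|^2-\|Sw-u\|^2}{2h}+\Phi .$$

*Proof:* First suppose that $\beta\eta(\tau-1)\le1$. Put $V=\eta^2(\tau-1)^2\delta^2$. Since $\delta\le\beta\Theta$, we have $\Phi=\beta V$.

Let $x_i^t=G_i^tw$, with average $\bar x^t$. By (8), $\frac1M\sum_i\|x_i^t-\bar x^t\|^2\le V$ for $t<\tau$. Let $l_t$ be the average of the tangent functions of the $F_i$ at the points $x_i^t$. Then
$$l_t(x)\le F(x)\le l_t(x)+\tfrac\beta2\big(\|x-\bar x^t\|^2+V\big),\qquad\bar x^{t+1}=\bar x^t-\eta\nabla l_t .$$
Using the upper estimate at $\bar x^{t+1}$ and the lower estimate at $u$,
$$F(\bar x^{t+1})-F(u)\le\frac{\|\bar x^t-u\|^2-\|\bar x^{t+1}-u\|^2}{2\eta}+\frac{\beta V}2 .$$
Smoothness also gives
$$F(\bar x^{t+1})-F(\bar x^t)\le\tfrac\eta2\|\nabla l_t-\nabla F(\bar x^t)\|^2\le\tfrac12\eta\beta^2V .$$
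Hence $F(\bar x^\tau)\le F(\bar x^{t+1})+\beta V/2$ for every $t<\tau$. Averaging over $t$ proves the claim.

Now suppose that $\beta\eta(\tau-1)>1$. Then $\tau\ge2$, and
$$\Phi\ge\min\{h\delta^2/2,\ \delta\Theta\}. \tag{9}$$
Put $x_i=G_i^\tau w$ and $W=\frac1M\sum_i\|x_i-Sw\|^2\le\Theta^2$. By convexity and $\sum_i(x_i-Sw)=0$,
$$\frac1M\sum_iF_i(x_i)\ge F(Sw)+\frac1M\sum_i\langle\nabla F_i(Sw)-\nabla F(Sw),x_i-Sw\rangle\ge F(Sw)-\delta\sqrt W .$$
Averaging (6) over $i$ gives the claim with $\delta\sqrt W-W/(2h)$ in place of $\Phi$. By (9), this is at most $\Phi$. ∎

**Lemma 3.** Let $w\in\mathcal B$ be broadcast, let $x_i=G_i^\tau w$, and let $\mathcal I\in\{\mathcal M,\mathcal J\}$. Then $\mathrm{Clip}(\mathcal I)$ is within $8ph\delta$ of $\frac1{|\mathcal I|}\sum_{i\in\mathcal I}x_i$. Apart from the averaged noise, $\mathrm{Mean}(\mathcal I)$ is within $pa\Theta$ of that point.

*Proof:* The set $\mathcal J$ contains all reliable clients, so the unreliable fraction of $\mathcal I$ is at most $p$. This proves the second statement.

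By (8), the $x_i$ are pairwise within $2h\delta$. We claim that the pivot is within $2h\delta$ of one of them. If $\alpha\ge0$, the pivot $\alpha_jx_j$ is at least as long as a reliable upload, so
$$\|x_j-\alpha_jx_j\|=\|x_j\|-\|\alpha_jx_j\|\le2h\delta .$$
If $\alpha<0$, the reliable clients form a majority of $\mathcal J$. A pivot then exists, and it is within $2h\delta$ of a reliable upload.

The clipping set therefore contains every $x_i$, and its diameter is at most $8h\delta$. Projection leaves reliable uploads unchanged and brings the others within $8h\delta$ of their local models. ∎

**Lemma 4.** Suppose that $y_i=x_i$ for all but at most $m'$ indices $i\in\mathcal J$. A point of $\mathcal C=\operatorname{conv}\{x_i\}$ can be computed from the $y_i$ and $m'$ in each of the following cases:

1. $|\mathcal J|>(d+1)m'$;
2. $|\mathcal J|>dm'$, and $y_i=\alpha_ix_i$ with $\alpha_i\in[0,1]$ for all $i$.

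*Proof:* Helly's theorem states that finitely many convex sets in $\mathbb R^d$ intersect if every $d+1$ of them do.

In case 1, consider the hulls of the $y_i$ over all index sets of size $|\mathcal J|-m'$. Any $d+1$ of these index sets share an index, so all the hulls have a common point. One of the hulls lies in $\mathcal C$.

In case 2, let $t$ of the $y_i$ be zero. If $t>m'$, or if the hull of the nonzero $y_i$ contains $0$, then $0\in\mathcal C$ and we return $0$.

Otherwise discard the zeros and put $m''=m'-t$. More than $dm''$ indices remain. Choose $g$ with $\langle g,y_i\rangle>0$ for all of them. The points $z_i=y_i/\langle g,y_i\rangle$ lie in an affine space of dimension $d-1$. As in case 1, some point $z$ lies in the hull of the $z_i$ after any $m''$ of them are removed. Return $t^*z$, where $t^*$ is the largest number such that $t^*z$ lies in the hull of the remaining $y_i$.

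If $0\in\mathcal C$, then every $y_i$ lies in $\mathcal C$, and so does $t^*z$.

If $0\notin\mathcal C$, all discarded indices were corrupted, so at most $m''$ corrupted indices remain. The hull of the uncorrupted $y_i$ then contains $t_1z$ for some $0<t_1\le t^*$, and thus $t_1z\in\mathcal C$. Next write $t^*z=\sum_i\lambda_i\alpha_ix_i$ with convex weights $\lambda_i$. Then $t_2z\in\mathcal C$ for $t_2=t^*/\sum_i\lambda_i\alpha_i\ge t^*$. By convexity, $t^*z\in\mathcal C$. ∎

*Analysis of lines 2–4.* Let $w^*\in\mathcal B$ minimize $F$, and put $\varepsilon=\min\{\varepsilon_1,\varepsilon_2\}$. Since $K'\ge K/4$, we have $\Theta\varepsilon/h\le8\Psi$.

By Lemma 3, $y_k=Sw_k+r_k+\xi_k$ with $\|r_k\|\le\min\{\bar b,2\Theta\}$ and $\mathbb E\|\xi_k\|^2\le\bar s^2$, where:

- for Mean, $(\bar b,\bar s)=(pa\Theta,s)$, the vector $r_k$ is determined by $w_k$, and $\xi_k$ is centered and independent of the past;
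- for Clip, $(\bar b,\bar s)=(8ph\delta,0)$.

In both cases $\bar b+\bar s/\sqrt{K'}=\varepsilon$.

The point $z_k=(1-\gamma)w_k+\gamma Sw_k$ lies in $\mathcal B$, so
$$\mathbb E\|w_{k+1}-w^*\|^2\le\mathbb E\|z_k-w^*\|^2+6\gamma\Theta\bar b+\gamma^2\bar s^2 .$$
By convexity of the squared norm and Lemma 2,
$$\|z_k-w^*\|^2\le\|w_k-w^*\|^2-2\gamma h\big(F(Sw_k)-F^*-\Phi\big).$$
Sum over $k$ and put $v=\frac1{K'}\sum_kSw_k\in\mathcal B$. Jensen's inequality and the choice of $\gamma$ give
$$\mathbb EF(v)-F^*\le\Phi+\frac{\Theta^2}{2\gamma hK'}+\frac{\gamma\bar s^2}{2h}+\frac{3\Theta\bar b}{h}\le\Phi+\frac{2\Theta^2}{\eta T}+24\Psi. \tag{10}$$
Moreover, $\mathbb E\|\hat w-v\|\le\varepsilon$ and $\|\hat w-v\|\le2\Theta$. Hence
$$\mathbb E\|\hat w-v\|^2\le2\Theta\varepsilon\le16h\Psi. \tag{11}$$
If $\beta h\le2$, the theorem follows from (7), (10) and (11).

*Analysis of line 5.* If $\beta h>2$, then $\beta\eta(\tau-1)>1$, so (9) holds. Let $x_i=G_i^\tau\hat w$. Apply (6) with $u=v$, and use that $F-F_i$ is $\delta$-Lipschitz on $\mathcal B$:
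$$F(x_i)-F(v)\le\frac{\|\hat w-v\|^2-\|x_i-v\|^2}{2h}+\delta\|x_i-v\|\le\frac{\|\hat w-v\|^2}{2h}+2\Phi. \tag{12}$$
By convexity, the final bound holds at every point of $\operatorname{conv}\{x_i\}$.

Suppose that $\chi=0$, and put $m'=m-(M-|\mathcal J|)$. At most $m'$ clients of $\mathcal J$ are unreliable. If $\alpha\ge0$, then $M>dm$ gives $|\mathcal J|>dm'$. If $\alpha<0$, the hypothesis on $d$ gives $M>(d+1)m$, and hence $|\mathcal J|>(d+1)m'$. In both cases Lemma 4 returns a point of $\operatorname{conv}\{x_i\}$, and (10)–(12) prove the theorem.

If $\chi=1$, Lemma 3 places the output within $8b$ of $\operatorname{conv}\{x_i\}$. By (7), this at most doubles the preceding bound and adds $64\beta b^2$. ∎

## Appendix C: Proof of Proposition 2

Let $\Lambda$ be the right side of (2), and put $Y=(\beta q^2\delta^2\Theta^4)^{1/3}$.

*Lower bound.* If $h\delta\le a\Theta$, then $\Lambda\ge p\delta\Theta$. Otherwise
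$$\Lambda=\Phi+q\Theta^2/h+\chi\beta q^2\Theta^2 .$$
For $\tau=1$, this is at least $q\Theta^2/\eta$. For $\tau\ge2$, we have $\eta(\tau-1)\ge h/2$. According to which expression attains the minimum in $\Phi$, the AM–GM inequality gives
$$\Lambda\gtrsim Y,\qquad\Lambda\gtrsim\sqrt q\,\delta\Theta+\chi\beta q^2\Theta^2,\qquad\text{or}\qquad\Lambda\ge\delta\Theta\ge p\delta\Theta .$$

*Upper bound.* At $\tau=1$ we have $\beta b^2\le\Theta b/\eta$, so $\Lambda\le2\min\{p\delta\Theta,q\Theta^2/\eta\}$. For any $h_0>0$, the choice $\tau=\lceil h_0/\eta\rceil$ satisfies $\eta(\tau-1)\le h_0\le h$.

The second listed value of $\tau$ therefore gives $\Lambda\le2Y+\beta q^2\Theta^2=2Y+Y^3/(\delta\Theta)^2$. This is at most $3Y$ whenever $Y$ is the smallest of the four quantities. The third value gives $\Lambda\le2\sqrt q\,\delta\Theta+\chi\beta q^2\Theta^2$.

If $a\ge\sqrt p$, then $\sqrt q\ge p$, and $Y\ge p\delta\Theta$ because $\delta\le\beta\Theta$. The minimum is then attained by one of the first two quantities. ∎

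## Appendix D: Proof of Proposition 3

*Lower bounds.* The class in part 1 allows $p_i\in\{0,1\}$, so Theorem 1 applies. For part 2, the two systems in Appendix A-D have identical local models. Their uploads therefore have the same law under the same random corruption, and the bound $\Phi$ remains valid.

*Upper bound in part 1.* Put $\mathcal U=\{i:p_i>m/(m+1)\}$. Since $\sum_ip_i\le m$, we have $|\mathcal U|\le m$.

Fix $K$, and simulate each round of Algorithm 1 by repeating its broadcast $n$ times. If a client gives some answer at least twice, record the longest such answer and place the client in that round's set $\mathcal J$. Otherwise record the mean of its answers.

Let $x_i$ be the local models in a simulated round. Almost surely no noisy answer is repeated. Thus, with probability tending to one as $n\to\infty$, uniformly over the systems, the following hold in all simulated rounds:

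- Each client outside $\mathcal U$ answers correctly at least twice. It lies in $\mathcal J$, and its record is $x_i$.
- Each record from $\mathcal J$ lies on the segment $\{tx_i:\alpha\le t\le1\}$.
- Every other record is within $o(1)$ of its segment, since the averaged noise has second moment at most $d\sigma^2/n$.

Run lines 2–5 on the records with $s=0$. When $s=0$, the argument of Appendix B is deterministic and applies Lemmas 3 and 4 to one round at a time. It therefore permits $\mathcal J$ and the scaling factors to vary between rounds, and the third property adds only $o(1)$ to $\bar b$.

Project the output onto $\mathcal B$ if it lies outside, which happens only on the exceptional event. On that event the excess loss is then at most $2\beta\Theta^2$. Letting $n\to\infty$ and then $K\to\infty$ gives (2).

*Upper bound in part 2.* Since $p<1$, all records are exact with probability tending to one. The same argument with $a=s=0$ gives a limiting loss $\lesssim\Phi$. ∎
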